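# Set Cover over Time: The Greedy Guarantee from One Sorted List

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Mihail's model of set cover over time, integer requirements and nonnegative costs are known in advance, any number of copies of a set may be bought, and purchases are kept forever. Her modified greedy algorithm costs at most $\mathcal H(k)=1+\frac12+\dots+\frac1k$ times the optimum, where $k$ is the size of the largest set. We give a simpler, self-contained proof of this theorem, for the same algorithm and for all of its tie-breaking choices.

The method is to divide the cost of each purchase of an optimal solution by $1,2,\dots,k$ and to sort all the quotients into one list. The list sums to $\mathcal H(k)\cdot\mathrm{OPT}$. When $u$ units of requirement remain, the algorithm pays at most the $u$-th largest entry per unit, and the theorem follows. There is no dual fitting, and units of requirement are never assigned to optimal purchases.

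## 1 Introduction: Greedy Covering with Time Parameters

A planner who knows how demand and prices will change must decide both what to buy and when to buy it. Motivated by the design of telecommunications networks, Mihail [6] formulated this as a set cover problem over $T$ points in time. A direct reduction to static set cover gives a factor of $\mathcal H(kT)$. Her main theorem is that a modified greedy algorithm achieves $\mathcal H(k)$, whatever the value of $T$. This matches the static guarantee, due to Johnson [4] and Lovász [5] for unit costs and to Chvátal [2] for general costs.

There are two familiar analyses of the weighted greedy algorithm; see [7]. The easier one looks at a single iteration: if $u$ elements remain, some set covers new elements at cost at most $\mathrm{OPT}/u$ each. The resulting factor, however, grows with the size of the universe. The analysis that gives $\mathcal H(k)$ follows each set through the whole run and bounds the total charged to its elements. Mihail's proof is of the second kind. We show that an argument of the first kind suffices, once $\mathrm{OPT}/u$ is replaced by a sharper quantity.

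In Section 2 we define the problem and the algorithm, and we review the closest earlier arguments. In Section 3 we prove the $\mathcal H(k)$ guarantee, without using any earlier result. In Section 4 we note that the same proof applies to the fractional optimum.

## 2 The Modified Greedy Algorithm and Earlier Analyses

An instance of SET COVER WITH REQUIREMENTS AND COSTS EVOLVING OVER TIME has elements $1,\dots,n$, sets $S_1,\dots,S_m$ of size at most $k$, and times $1,\dots,T$. At time $t$, element $i$ has requirement $r(i,t)\in\mathbb N_0$ and a copy of $S_j$ costs $c(j,t)\ge 0$. Neither quantity need be monotone in $t$. If $x(j,t)$ copies of $S_j$ are bought at time $t$, the problem reads

$$
\begin{aligned}
\min\quad & \sum_{t=1}^T\sum_{j=1}^m c(j,t)\,x(j,t)\\
\text{subject to}\quad & \sum_{t'\le t}\ \sum_{j:\,i\in S_j}x(j,t')\ \ge\ r(i,t) && \forall i,t\\
& x(j,t)\in\mathbb N_0 && \forall j,t.
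\end{aligned}
$$

We assume that the instance is feasible and write $\mathrm{OPT}$ for the minimum.

The following notions and the algorithm are from [6]. Element $i$ has one *line* $L_{ir}$ for each $r$ with $1\le r\le\max_t r(i,t)$, representing its $r$-th unit of requirement. We call the first time $t$ with $r(i,t)\ge r$ the *deadline* of this line. Let $S_{jt}$ denote set $S_j$ bought at time $t$, with cost $c(S_{jt})=c(j,t)$. Write $L_{ir}\in S_{jt}$ if $i\in S_j$ and $t$ is no later than the deadline of $L_{ir}$. At any stage each line is either *covered* or *uncovered*, and the *potential* of $S_{jt}$ is

$$
P(S_{jt})=\bigl|\{\,i:\ \text{some line } L_{ir}\in S_{jt}\text{ is uncovered}\,\}\bigr|\ \le\ k .
$$

> MODIFIED GREEDY ALGORITHM
>
> start with no purchases and with every line uncovered;
>
> **while** some line is uncovered **do**
>
> - among the $S_{jt}$ of positive potential, choose any $S$ minimizing $c(S)/P(S)$;
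> - buy one copy of $S$;
> - for each element $i$ counted in $P(S)$, cover any one uncovered line $L_{ir}\in S$.

Once all lines are covered, the purchases are feasible. Indeed, the lines $L_{ir}$ with $r\le r(i,t)$ have deadlines at most $t$ and were covered in different iterations. So at least $r(i,t)$ copies containing $i$ are bought by time $t$.

The static case is classical. We state it for comparison only.

**Theorem 1.** [Chvátal]. *If $T=1$ and all requirements equal $1$, the algorithm above costs at most $\mathcal H(k)\cdot\mathrm{OPT}$.*

Mihail's proof of the general case, the simplest earlier one that we know, extends Chvátal's in three steps.

(a) The cost of each greedy purchase is shared equally among the lines it covers.

(b) For every $S_{jt}$, one selects the last line in $S_{jt}$ to be covered for each element, and orders these lines by the iteration that covered them. This shows that the largest shares in $S_{jt}$, taken one per element, sum to at most $\mathcal H(k)\,c(j,t)$.

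(c) These inequalities are summed over an optimal solution, and the result is compared with the total of all shares. The comparison is left as a count in [6]. Since the largest share depends on $t$, it needs an argument, such as matching the lines of each element to distinct optimal purchases that meet their deadlines.

The proof below needs neither (b) nor (c), and it keeps no record of shares. Its estimates concern one iteration at a time, and in that iteration they use one covering constraint per element.

Several ingredients have earlier sources. The closest is Lovász's unit-cost argument [5], which bounds the number of uncovered elements at the moment when no set covers more than $\ell$ new ones. Our list can be viewed as a weighted form of that count. Lemma 2 is the version for lines of a standard inequality, that the remaining requirement is at most the sum of the marginal gains of an optimal solution; see Wolsey [8]. The table of quotients is the one used in Jefferson–D'Hondt apportionment [1]. Costs weighted by harmonic numbers also form the Rosenthal potential, with which Gupta, Lee and Li [3] analyze a local search algorithm for the static problem. What we add is the comparison of greedy iterations with the sorted quotients. We have not seen it elsewhere, although in the static case it could be folklore.

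## 3 A factor $\mathcal H(k)$ Guarantee from One Sorted List

How much can an iteration cost when $u$ lines remain? Fix an optimal solution and regard it as a collection $\mathcal O$ of purchases $S_{jt}$, in which repeated copies are distinct members. The algorithm may always buy another copy of a member of $\mathcal O$, so we first bound the total potential of these members.

**Lemma 2.** *Whenever $u$ lines are uncovered, $\sum_{O\in\mathcal O}P(O)\ge u$.*

*Proof.* Suppose that element $i$ has $u_i>0$ uncovered lines. One of them, $L_{ir}$, has $r\ge u_i$. By feasibility, at least $r$ members of $\mathcal O$ contain $i$ and are bought by the deadline of $L_{ir}$. Each of them counts $i$ in its potential. Thus $i$ contributes at least $u_i$ to the sum, and $\sum_i u_i=u$. ∎

In particular, while a line is uncovered some set has positive potential. Each iteration covers at least one line, so the algorithm ends with all lines covered.

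**Theorem 3. Performance Guarantee** [Mihail]. *On every feasible instance, every run of the* MODIFIED GREEDY ALGORITHM *returns a solution $x$ with*

$$
\sum_{t=1}^T\sum_{j=1}^m c(j,t)\,x(j,t)\ \le\ \mathcal H(k)\cdot\mathrm{OPT}.
$$

*Proof.* List the quotients $c(O)/\ell$, for $O\in\mathcal O$ and $1\le\ell\le k$, with repetitions, as $a_1\ge a_2\ge\cdots$. They are nonnegative and sum to $\mathcal H(k)\cdot\mathrm{OPT}$.

Consider an iteration that starts with $u$ uncovered lines and buys $S$, covering $p=P(S)$ of them. By the greedy choice,

$$
\frac{c(S)}{p}\ \le\ \frac{c(O)}{\ell}\qquad\text{for all } O\in\mathcal O \text{ and } 1\le \ell\le P(O).
$$

By Lemma 2 there are at least $u$ such pairs $(O,\ell)$. So the list has at least $u$ entries that are at least $c(S)/p$, which means that $c(S)/p\le a_u$. Hence

$$
c(S)\ \le\ p\,a_u\ \le\ a_u+a_{u-1}+\dots+a_{u-p+1}.
$$

The next iteration, if there is one, starts with $u-p$ uncovered lines. Thus no entry is used twice, and the total cost is at most the sum of the list. ∎

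This is the inequality of Theorem 3 in [6], whose accompanying text writes $\ln k$ informally for $\mathcal H(k)$.

For example, let $k=3$ and let $\mathcal O$ consist of two purchases, of costs $12$ and $6$. The list is $12,6,6,4,3,2$, with sum $33=\mathcal H(3)\cdot 18$. An iteration that starts with five uncovered lines pays at most $a_5=3$ per line, whereas averaging gives only $18/5$. If it covers two lines, it uses up the entries $3$ and $4$, and leaves $12,6,6$ for the last three lines.

## 4 Fractional Solutions

Relax the integer program to $x(j,t)\ge0$. The constraints have integer data and the costs are nonnegative, so the relaxation has a rational optimal solution $x^*$. Call its cost $\mathrm{OPT}^*$. Choose a positive integer $M$ such that $Mx^*$ is integral, and let $\mathcal O$ contain $Mx^*(j,t)$ copies of each $S_{jt}$. The list of quotients now sums to $M\,\mathcal H(k)\cdot\mathrm{OPT}^*$.

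This collection meets every requirement $M$ times over, so the proof of Lemma 2 gives $\sum_{O\in\mathcal O} P(O)\ge Mu$. An iteration that starts with $u$ uncovered lines therefore pays at most $a_{Mu}$ per line. If there are $N$ lines in all, summing as before bounds the cost of the algorithm by

$$
a_M+a_{2M}+\dots+a_{NM}\ \le\ \frac1M\,(a_1+a_2+\dots+a_{NM})\ \le\ \mathcal H(k)\cdot\mathrm{OPT}^*,
$$

where the first inequality holds because the list is nonincreasing. In particular, the integrality gap of the relaxation is at most $\mathcal H(k)$ for every $T$.

Both arguments use the fact that a set remains available after a copy has been bought. They do not address bounds on the number of copies, or the time-dependent network design and facility location problems posed in [6].
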